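# Exact Prediction Intervals under Intervention and Unbiased Estimation of the Causal Effect on the Variance in Gaussian Linear Structural Equation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a Gaussian linear structural equation model with a known acyclic path diagram and possibly correlated errors. From non-experimental data, we wish to predict the outcome of a new unit under intervention by an interval that is almost surely bounded and has exactly the nominal coverage at every parameter value.

We show that unbiased estimators of the causal effects on the mean and the variance, if they satisfy a moment bound, can be converted into an exactly calibrated randomized predictive distribution. This works at every sample size $n$ above a threshold that does not depend on the parameters. The quantiles agree with those of a prescribed smooth, consistent plug-in rule up to $o_p(n^{-1/2})$. The back-door and front-door criteria are covered.

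We also prove a converse. For a just-identified effect, an exact bounded interval exists at some sample size if and only if the causal effect on the variance has an unbiased estimator at some sample size. The same equivalence holds in every diagram when both properties are required of all treatment–outcome pairs. In a five-variable example, an effect identified by two successive back-door adjustments admits no exact bounded interval at any sample size.

**Keywords:** Calibration, Causal effect, Prediction interval, Stein's identity, Unbiased estimation.

**2020 MSC:** Primary 62D20, Secondary 62F25, 62H22

## 1. Introduction

### 1.1. Background

An engineer who fixes a process condition, or a physician who fixes a dose, needs a range in which the next outcome will fall. This is a main reason for studying the variance of an outcome under intervention (Kuroki and Miyakawa, 2003; Gische et al., 2021). In Gaussian linear structural equation models (linear SEMs) satisfying the back-door criterion, Kuroki and Nanmo (2020) obtained the exact variance of the estimated interventional mean. Tezuka and Kuroki (2023) then found an unbiased estimator of the interventional variance and computed its exact variance. These moment formulas do not yet give a range with a known coverage probability. Indeed, the unbiased variance estimator can be negative.

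The usual exact prediction methods rest on a pivot or a transformation group (Severini et al., 2002; Lawless and Fredette, 2005), or on exchangeability (Vovk et al., 2005). A unit under intervention is not exchangeable with the observed units. Weighted conformal methods restore a lower bound on coverage when the treatment mechanism is known (Lei and Candès, 2021). In general parametric models, analytic and bootstrap corrections make the coverage error small without removing it (Beran, 1990; Barndorff-Nielsen and Cox, 1996). Tamano (2026) showed that ratio pivots for polynomial functions of a Gaussian covariance matrix are rare.

On the negative side, bounded confidence sets and unbiased estimators are known to fail when a model contains, or approaches, distributions at which identification breaks down (Gleser and Hwang, 1987; Dufour, 1997; Hirano and Porter, 2015). These arguments do not apply to an effect that is smoothly identified throughout a closed model.

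This paper shows that unbiased estimation and exact prediction are closely linked.

1. Unbiased estimators of the interventional mean and variance that satisfy a moment bound yield exact, finite prediction limits at all levels simultaneously, for all sufficiently large sample sizes. No first-order accuracy is lost (Theorem 1).
2. In every diagram, a pole of the total effect at a *complex* covariance matrix with positive definite real part rules out exact bounded intervals (Theorem 2). This can happen for a smoothly identified effect.
3. Exact bounded prediction is equivalent to unbiased estimability of the interventional variance, both for one just-identified effect and for the family of all effects in an arbitrary diagram (Theorem 3).

These are existence results. The sample-size threshold in our proof is far too large for practical use.

Several tools are borrowed. Calibration comes from the normal identity of Stein (1972). Building similar procedures from unbiased estimators of zero goes back to Wijsman (1958), and Zhu and Duchi (2026) use multipliers computed from left-out data. Analytic continuation as an obstruction to exactness appears in Linnik (1968). Laplace inversion is a classical source of unbiased estimators (Washio et al., 1956). The rank argument in Appendix C is a complex version of one by Drton et al. (2011). The main new difficulty is to make a calibrated function into a proper distribution function for almost every data set, with no bound on the parameters.

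### 1.2. Motivating Example

Tezuka and Kuroki (2023) consider a car-body coating process in which the spray distance $X$ can be fixed and the transfer efficiency $Y$ is the outcome. Let $Y^*$ be the efficiency for the next body, coated with $X$ held at $x$. Suppose that $q$ covariates $\boldsymbol Z$ satisfy the back-door criterion. Their equation (18) shows that the least squares prediction $\hat\mu_{y|x}$ satisfies

$$
\operatorname{var}(Y^*-\hat\mu_{y|x})=\Big(1+\frac1n\Big)\sigma_{yy|x}+\frac{\sigma_{yy.xz}}{(n-q-3)\sigma_{xx.z}}\Big((x-\mu_x)^2+\frac{\sigma_{xx}}n\Big), \tag{1}
$$

where $\sigma_{yy|x}=\operatorname{var}(Y^*)$, and $\sigma_{yy.xz}$ and $\sigma_{xx.z}$ are residual variances.

The two terms of (1) have an unknown ratio, as in the Behrens–Fisher problem, so Student's argument does not apply. Moreover, the second term can be arbitrarily large relative to the first under multicollinearity. Theorem 1 shows that exact bounded intervals nevertheless exist in this model, above a sample size that does not depend on the degree of multicollinearity.

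## 2. Preliminaries

### 2.1. Graph Terminology

A path diagram $G$ has vertices $\boldsymbol V=(V_1,\dots,V_p)'$, directed edges ($\to$) and bidirected edges ($\leftrightarrow$). Bidirected edges represent unobserved confounding. We assume that there is no directed cycle, and number the vertices so that $V_i\to V_j$ implies $i<j$. The index set of the parents of $V_j$ is $\mathrm{pa}(j)$. A set of vertices is *ancestral* if it contains the parents of all its members.

### 2.2. Linear Structural Equation Model

**Definition 1 (model).** The Gaussian linear SEM of $G$ is

$$
\boldsymbol V=(I-A)\mu+A\boldsymbol V+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim\mathcal N(0,\Omega),\qquad \Sigma=(I-A)^{-1}\Omega(I-A')^{-1}. \tag{2}
$$

Here $\mu\in\mathbb R^p$ is arbitrary, and $A_{ji}=0$ unless $V_i\to V_j$. The matrix $\Omega$ is positive definite, and for $i\neq j$ we have $\Omega_{ij}=0$ unless $V_i\leftrightarrow V_j$. There are no other restrictions. □

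The total effect $\tau_{yx}$ of $X$ on $Y\ne X$ is the corresponding entry of $(I-A)^{-1}$. The intervention $\mathrm{do}(X=x)$ changes the outcome to $Y-\tau_{yx}(X-x)$. Thus the outcome of a new unit is normal, with mean and variance

$$
\mu_{y|x}=\mu_y+\tau_{yx}(x-\mu_x),\qquad \sigma_{yy|x}=\sigma_{yy}-2\tau_{yx}\sigma_{xy}+\tau_{yx}^2\sigma_{xx}. \tag{3}
$$

These are the causal effects on the mean and on the variance.

More generally, a *linear plan* replaces the equations of some variables other than $Y$ by specified affine functions of other variables, keeping the system acyclic. Joint and adaptive interventions are included. The outcome of a new unit is $Y^*\sim\mathcal N(m,v)$, where $m$ and $v>0$ are polynomials in $(\mu,A,\Sigma)$.

We call $\tau_{yx}$ *just-identified* if two conditions hold. First, the covariance matrices of the model form a set with non-empty interior. Second, $Q(\Sigma)\tau_{yx}=P(\Sigma)$ throughout the model for some polynomials $P$ and $Q\not\equiv0$. Examples are the back-door model with an unrestricted covariance matrix, and the three-variable front-door and instrumental variable models.

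### 2.3. Exact Prediction and Unbiased Estimation

The data are $n$ independent observations from (2). A procedure may also use a variable $\xi$ that is uniform on $(0,1)$. The data, $\xi$ and $Y^*$ are independent, and probabilities refer to all three.

**Definition 2 (exact prediction).** A jointly measurable prediction set $\mathcal C\subset\mathbb R$ is *exact* if, for some $\alpha\in(0,1)$, we have $\Pr(Y^*\in\mathcal C)=1-\alpha$ at every parameter value. An *exact predictive distribution* is a continuous, strictly increasing distribution function $F$ on $\mathbb R$, computed from the data and $\xi$, such that $F(Y^*)$ is uniform on $(0,1)$ at every parameter value. □

Such an $F$ gives nested, bounded, exact intervals $[F^{-1}(\alpha/2),F^{-1}(1-\alpha/2)]$.

Let $\theta=(\mu,\Sigma)$ index all nonsingular normal distributions $P_\theta$ on $\mathbb R^p$, including those outside the model. Let $\hat\theta=(\hat\mu,\hat\Sigma)$ be the sample mean and covariance matrix, with the sample size as divisor. Put

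$$
M_\theta=\begin{pmatrix}1&\mu'\\ \mu&\Sigma+\mu\mu'\end{pmatrix},\qquad \rho(\theta)=\operatorname{tr}M_\theta+\operatorname{tr}M_\theta^{-1}\ge2 .
$$

**Definition 3 (tempered estimator).** A statistic $\hat\psi$ of a fixed number of observations is *tempered* if, for some positive constants $C$ and $N$,

$$
\big(E_\theta|\hat\psi|^{100}\big)^{1/100}\le C\rho(\theta)^N\qquad\text{for all }\theta. \tag{4}
$$

□

The exponent 100 is chosen for convenience. Unbiasedness is always required only within the model.

Finally, let $\mathcal H$ be the set of complex symmetric $p\times p$ matrices with positive definite real part. It is convex and closed under inversion. Let $\Theta_{\mathbb C}$ be the open set of complex pairs $(A,\Omega)$, with $\Omega$ symmetric, that have the zeros prescribed by $G$ and give $\Sigma\in\mathcal H$ in (2). The prime always denotes the transpose without conjugation. Both $\tau_{yx}$ and $\sigma_{yy|x}$ are polynomials on $\Theta_{\mathbb C}$.

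**Definition 4 (pole-free effect).** The effect $\tau_{yx}$ is *pole-free* if, for every compact $\mathcal K\subset\mathcal H$, it is bounded on the points of $\Theta_{\mathbb C}$ with $\Sigma\in\mathcal K$. □

## 3. Results

Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. A *plug-in rule* is a measurable map $\pi=(\pi_1,\pi_2)$ from the values of $\theta$ to $\mathbb R\times(0,\infty)$.

**Theorem 1.** *Under the Gaussian linear SEM (2), let $Y^*\sim\mathcal N(m,v)$ be the outcome under a linear plan. Suppose that $m$ and $v$ have tempered unbiased estimators, and let $\pi$ be a plug-in rule. Then there are an integer $n_0$, not depending on the parameters, and exact predictive distributions $F_n$ for all $n\ge n_0$.*

*Moreover, at every parameter value for which $\pi(\theta)=(m,v)$ and $\pi$ is Lipschitz near $\theta$, and for every $\alpha\in(0,1)$,*

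$$
F_n^{-1}(\alpha)=\pi_1(\hat\theta)+\Phi^{-1}(\alpha)\sqrt{\pi_2(\hat\theta)}+o_p(n^{-1/2}). \tag{5}
$$

□

If $\pi(\hat\theta)$ is asymptotically efficient, then (5) shows that the exact limits are efficient estimators of the quantiles of $Y^*$.

The function $F_n$ depends only on $\hat\theta$ and $\xi$. The standardized sample is independent of $\hat\theta$ and has a known continuous distribution. Hence $\xi$ can be computed from the data, although $F_n$ then depends on the order of the observations.

**Corollary 1.** *Suppose that $\tau_{yx}$ is given throughout the model by a polynomial in the entries of $\Sigma$ and of the inverses of its principal submatrices. Then Theorem 1 applies to $\mathrm{do}(X=x)$. If $G$ has no bidirected edges, it applies to every linear plan.* □

The next theorem assumes neither identification nor the moment bound (4).

**Theorem 2.** *Under the Gaussian linear SEM (2), suppose that $\tau_{yx}$ is not pole-free. Then, for every sample size and every $x$:*

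1. *$\sigma_{yy|x}$ has no unbiased estimator;*
2. *no prediction set for the outcome under $\mathrm{do}(X=x)$ is exact and has finite Lebesgue measure almost surely.*

*The second statement remains true if exactness is required only on a non-empty open set of parameter values.* □

For a pair $(X,Y)$ and a value $x$, consider the following properties.

- **(a)** At some sample size there is an exact prediction interval that is almost surely bounded.
- **(b)** At some sample size $\sigma_{yy|x}$ has an unbiased estimator.
- **(c)** $\tau_{yx}$ is pole-free.
- **(d)** The conclusions of Theorem 1 hold for $\mathrm{do}(X=x)$ and every plug-in rule.

**Theorem 3.** *Under the Gaussian linear SEM (2), the following statements hold.*

1. *If $\tau_{yx}$ is just-identified, then (a), (b), (c) and (d) are equivalent.*
2. *In an arbitrary path diagram, if one of (a)–(d) holds for all pairs $(X,Y)$, then all four hold for all pairs. In that case Theorem 1 applies to every linear plan.* □

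In these two settings, exact bounded intervals at one level and one sample size already imply exact prediction at all levels and all large sample sizes. The proofs are in Appendices A, B and C.

## 4. Examples

**Back-door and front-door criteria.** Under the back-door criterion, $\tau_{yx}$ is a regression coefficient. Under the front-door criterion, it is a sum of products of regression coefficients (Pearl, 2009). Corollary 1 covers both.

In the back-door case, the estimators (16) and (17) of Tezuka and Kuroki (2023) can serve as the input to Theorem 1. They are bounded by a multiple of a fixed power of $\rho(\hat\theta)$. By (8) below, they are therefore tempered when computed from sufficiently many observations.

**The napkin diagram.** Take $W\to Z\to X\to Y$ with $W\leftrightarrow X$ and $W\leftrightarrow Y$. Let $\beta_x$ and $\beta_y$ be the coefficients of $Z$ in the regressions of $X$ and of $Y$ on $(W,Z)$. Then $\beta_x=A_{xz}$ and $\beta_y=\tau_{yx}\beta_x$. Expanding $\operatorname{cov}(X-\beta_xZ,\,Y-\tau_{yx}X)=0$ gives

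$$
\tau_{yx}=(\sigma_{xy}-\beta_x\sigma_{zy}+\beta_y\sigma_{zx})/\sigma_{xx}. \tag{6}
$$

Hence Corollary 1 applies.

**An identified effect with no exact bounded interval.** Add to the napkin diagram a vertex $S$ with $Z\to S\to X$ and $S\leftrightarrow Y$. Adjustment for $W$ identifies the distribution of $(S,X,Y)$ under $\mathrm{do}(Z=z)$. Within that distribution, adjustment for $S$ identifies the effect of $X$ on $Y$.

The identification is smooth. The coefficients in the equations for $Z$ and $X$ are regression coefficients, and

$$
\operatorname{cov}(\epsilon_z,Y)=\tau_{yx}\operatorname{cov}(\epsilon_z,X),\qquad \operatorname{cov}(\epsilon_x,Y)=\tau_{yx}\operatorname{cov}(\epsilon_x,X).
$$

The two covariances on the right are $\tau_{xz}\Omega_{zz}$ and $\Omega_{xx}+\tau_{xz}A_{zw}\Omega_{wx}$. They never vanish together at a real parameter value.

Now order the variables as $(W,Z,S,X,Y)$, let $\mathrm i^2=-1$, and take

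$$
\Sigma=\begin{pmatrix}1&1&\mathrm i&3\mathrm i&0\\1&2&2\mathrm i&3\mathrm i&0\\ \mathrm i&2\mathrm i&1&0&0\\3\mathrm i&3\mathrm i&0&3&0\\0&0&0&0&1\end{pmatrix}\in\mathcal H. \tag{7}
$$

For any $t\in\mathbb C$, define $A$ by

$$
\epsilon_w=W,\quad \epsilon_z=Z-W,\quad \epsilon_s=S-\mathrm iZ,\quad \epsilon_x=X-S+\mathrm iZ,\quad \epsilon_y=Y-tX .
$$

Direct calculation shows that $\Omega=(I-A)\Sigma(I-A)'$ vanishes at the positions $wz$, $ws$, $zs$, $zx$, $sx$, $zy$ and $xy$, as the diagram requires. Thus $\tau_{yx}=t$ is unbounded over the single matrix (7). By Theorem 2, every exact prediction interval is unbounded with positive probability, whatever the sample size.

## 5. Conclusion

An unbiased estimator of the causal effect on the variance does more than remove a small-sample bias. In the two settings of Theorem 3, its existence is necessary and sufficient for exact bounded prediction under intervention. The back-door and front-door criteria permit such prediction, while identification alone does not guarantee it.

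Three questions remain.

1. For a single effect that is not just-identified, Theorem 1 gives a sufficient condition and Theorem 2 a necessary one. We have not shown that they always coincide.
2. Pole-freeness is an algebraic condition, and a graphical description would be useful.
3. Our construction has a very large $n_0$, and its prediction limits have no finite mean. A practical small-sample version would need a different design.

## Appendix A: Proof of Theorem 1 and Corollary 1

We first build a function that is exactly calibrated but need not be monotone. We then show that averaging it given $\hat\theta$ makes it monotone for every value of $\hat\theta$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### Step 1: Two facts about normal samples

Let $\hat\theta_j$ be computed from $j$ observations. For each $s>0$, there are $C_s$ and $j_s$ such that

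$$
E_\theta\big(\rho(\hat\theta_j)/\rho(\theta)\big)^{\pm s}\le C_s\qquad\text{for all }\theta\text{ and all }j\ge j_s. \tag{8}
$$

To see this, let $\Lambda$ be the least number with $\Lambda^{-1}M_\theta\preceq M_{\hat\theta_j}\preceq\Lambda M_\theta$. The ratio in (8) lies in $[\Lambda^{-1},\Lambda]$. By affine equivariance, the distribution of $\Lambda$ is free of $\theta$. At $\theta=(0,I)$,

$$
\Lambda\le2+\|\hat\mu\|^2+\operatorname{tr}\hat\Sigma+(1+\|\hat\mu\|^2)\operatorname{tr}\hat\Sigma^{-1}.
$$

The diagonal entries of $\hat\Sigma$ and $\hat\Sigma^{-1}$ are distributed as $\chi^2_{j-1}/j$ and $j/\chi^2_{j-p}$, which proves (8).

Given $\hat\theta=t$, the sample is an affine image of the standardized sample. We use this parameter-free version of the conditional distribution. For large $n$ and any function $f\ge0$ of the first $l\le n/2$ observations,

$$
E(f\mid\hat\theta=t)\le C\,E_tf\qquad\text{for all }t, \tag{9}
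$$

where $C$ depends only on $p$.

By equivariance it suffices to take $t=(0,I)$. Let $T_j$ be the sum, over the first $j$ observations, of their $d=p(p+3)/2$ monomials of degrees one and two. Under $P_t$ it has a density $f_j$, which is bounded and continuous for $j\ge p+3$. The conditional density of the first $l$ observations relative to $P_t^{\otimes l}$ is

$$
f_{n-l}(E_tT_n-T_l)/f_n(E_tT_n).
$$

The densities of the standardized sums converge uniformly to the normal density (Bhattacharya and Ranga Rao, 1976, Theorem 19.1). Hence the numerator is at most $Cn^{-d/2}$ and the denominator is at least $cn^{-d/2}$. This proves (9).

### Step 2: A wide calibrated function

Subscripts $\alpha$ and $u$ denote partial derivatives. Call a function $g(\alpha,u)$ on $[0,1]\times\mathbb R$ *admissible* if:

- $g$ and $g_u$ are continuously differentiable, and $g$, $ug$ and $g_u$ are bounded;
- $g(0,\cdot)=g(1,\cdot)=0$;
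- for $0<\alpha<1$, we have $ug\to-\alpha$ as $u\to\infty$, $ug\to1-\alpha$ as $u\to-\infty$, and $g_u\to0$ in both limits.

For $a=(a_1,a_2)$, put $|a|=|a_1|+|a_2|$ and

$$
\Psi[g;a](\alpha,u)=\alpha+(u-a_1)g(\alpha,u)-a_2g_u(\alpha,u). \tag{10}
$$

For admissible $g$, every $a$ and $0<\alpha<1$,

$$
\Psi(0,u)=0,\quad\Psi(1,u)=1,\quad\Psi(\alpha,-\infty)=1,\quad\Psi(\alpha,\infty)=0. \tag{11}
$$

Stein's identity gives

$$
E\,\Psi[g;(m,v)](\alpha,Y^*)=\alpha\qquad\text{if }Y^*\sim\mathcal N(m,v). \tag{12}
$$

Write $u=\sinh w$ and $\Delta=\alpha+(1-\alpha)e^w$, and define

$$
H=\frac\alpha\Delta,\qquad J=-\frac{2\alpha(1-\alpha)e^w}{(1+e^w)\Delta}.
$$

Then $uJ=H-\alpha$, $H_\alpha=e^w/\Delta^2$ and $H_u=-H(1-H)/\cosh w$. We measure monotonicity relative to $H$ by the *margin* and the seminorm

$$
\operatorname{mar}\Psi=\inf\min\Big\{\frac{\Psi_\alpha}{H_\alpha},\frac{\Psi_u}{H_u}\Big\},\qquad
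\|\Psi\|_*=\sup\max\Big\{\Big|\frac{\Psi_\alpha}{H_\alpha}\Big|,\Big|\frac{\Psi_u}{H_u}\Big|\Big\},
$$

both taken over $(0,1)\times\mathbb R$.

Let $\chi=H-e^w/(1+e^w)$. Then $|\chi|\le1$, $|\chi_w|\le1/2$ and $|J|\le2H(1-H)$. Differentiation gives

$$
J_u=\frac{J\chi}{\cosh w},\qquad J_{uu}=\frac{J(\chi^2+\chi_w-\chi\tanh w)}{\cosh^2w},
$$

$$
J_\alpha=-2H_\alpha\frac{(1-\alpha)^2e^w-\alpha^2}{1+e^w},\qquad J_{u\alpha}=\frac{J_\alpha\chi+JH_\alpha}{\cosh w}.
$$

Thus $J$ is admissible, $\|J\|_*\le2$ and $\|J_u\|_*\le5$.

For $s>0$ put $g^{m_0,s}(\alpha,y)=s^{-1}g(\alpha,(y-m_0)/s)$. This preserves admissibility, and

$$
\Psi[g^{m_0,s};a](\alpha,y)=\Psi\Big[g;\Big(\frac{a_1-m_0}s,\frac{a_2}{s^2}\Big)\Big]\Big(\alpha,\frac{y-m_0}s\Big). \tag{13}
$$

Let $\Gamma=(1+|m_0|)^2\max(s,1/s)$. Replacing $y$ by $(y-m_0)/s$ changes $\operatorname{arsinh}y$ by at most $\log\Gamma$. The logarithms of $e^w/\Delta^2$ and $\cosh w$ are 1-Lipschitz in $w$. Therefore both first derivatives of $H(\alpha,(y-m_0)/s)$ are between $\Gamma^{-3}$ and $\Gamma^3$ times those of $H(\alpha,y)$.

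Consequently, this substitution multiplies $\|\cdot\|_*$ by at most $\Gamma^3$. It turns a lower bound $c$ on the margin into $c\Gamma^{-3}$, and a lower bound $-c$ into $-c\Gamma^3$.

Since $\Psi[J;a]=H-a_1J-a_2J_u$, we obtain for $R\ge1$

$$
\operatorname{mar}\Psi[J^{0,R};a]\ge
\begin{cases}R^{-3}/2&\text{if }|a|\le R/10,\\-5R^2|a|&\text{always.}\end{cases} \tag{14}
$$

### Step 3: A sharp calibrated function

**Lemma 1.** *For each $\gamma\in(0,1/2)$ there is $C_\gamma\ge1$ with the following property. For every $0<\delta\le1/C_\gamma$ there is an admissible $g$ such that, with $\varepsilon=|a-(0,1)|$:*

1. *$\operatorname{mar}\Psi[g;a]\ge-C_\gamma\varepsilon/\delta$ for every $a$.*
2. *If $\varepsilon\le1/C_\gamma$, then $\operatorname{mar}\Psi[g;a]\ge1/C_\gamma$.*
3. *If $\varepsilon\le1/C_\gamma$, $\gamma\le\alpha\le1-\gamma$ and $|\Phi(u)-\alpha|\ge\delta$, then $\big|\Psi[g;a](\alpha,u)-1\{\Phi(u)\le\alpha\}\big|\le2\gamma$.*

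*Proof.* Put $g^0=J^{0,10}$ and $\Psi^0=\Psi[g^0;(0,1)]$. By Step 2, $c_1=\operatorname{mar}\Psi^0$ is positive, and $\Psi^0$, $g^0$ and $g^0_u$ have finite seminorms. Integration in $\alpha$ gives $0\le\Psi^0\le CH$ and $0\le1-\Psi^0\le C(1-H)$.

We have $\alpha H_\alpha/H\ge e^w/(\alpha+e^w)$ and $\Phi(u)\le Ce^w$. Also, $H(1-\alpha,-u)=1-H(\alpha,u)$. Hence there is an absolute constant $c_2>0$ such that

$$
\Psi^0_\alpha\ge\frac{c_2\Psi^0}{\alpha}\ \text{ if }\Phi(u)\ge\frac\alpha2,\qquad
\Psi^0_\alpha\ge\frac{c_2(1-\Psi^0)}{1-\alpha}\ \text{ if }1-\Phi(u)\ge\frac{1-\alpha}2. \tag{15}
$$

Because $\int_0^\gamma d\alpha/\alpha=\infty$, we can choose $\alpha_0\in(0,\gamma)$ and a smooth function $\eta:[0,1]\to[\gamma,1]$, symmetric about $1/2$, such that:

- $\eta=1$ on $[0,\alpha_0]$ and $\eta=\gamma$ on $[\gamma,1/2]$;
- $0\le-\eta'(\alpha)\le c_2\eta(\alpha)/(2\alpha)$ on $(0,1/2]$.

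From now on, constants may depend on $\gamma$ but not on $\delta$.

Let $\kappa$ be a fixed smooth distribution function of a symmetric distribution on $[-1,1]$. For $\delta\le\alpha_0/4$ and $\alpha\in\mathcal I=[\alpha_0/2,1-\alpha_0/2]$, put

$$
\Psi^1(\alpha,u)=\kappa\Big(\frac{\alpha-\Phi(u)}\delta\Big),\qquad
g^1(\alpha,u)=\frac1{\varphi(u)}\int_u^\infty\big(\Psi^1(\alpha,z)-\alpha\big)\varphi(z)\,dz .
$$

Then $\int\Psi^1\varphi\,du=\alpha$ and $g^1_u=ug^1-\Psi^1+\alpha$. On $\mathcal I\times\mathbb R$, the functions $H_\alpha$ and $|H_u|$ are comparable to $(1+|u|)^{-1}$ and $(1+|u|)^{-2}$, respectively. We claim that on this set

$$
|g^1|+|g^1_u|+|g^1_\alpha|+|g^1_{u\alpha}+\Psi^1_\alpha|\le CH_\alpha,\qquad
|g^1_u|+|g^1_{uu}+\Psi^1_u|\le C|H_u|. \tag{16}
$$

Let $u_0=\Phi^{-1}(1-\alpha_0/4)$. For $|u|\le u_0$, both $|g^1|$ and $|g^1_\alpha|$ are at most $2/\varphi(u_0)$, because $\Psi^1_\alpha\ge0$ has normal mean one. The other bounds follow from the equation for $g^1_u$ and its derivatives.

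For $u\ge u_0$, we have $\Psi^1=0$ and $g^1=-\alpha\mathsf M(u)$. For $u\le-u_0$, we have $\Psi^1=1$ and $g^1=-(1-\alpha)\mathsf M(-u)$. Here $\mathsf M(u)=\int_0^\infty e^{-uz-z^2/2}dz$ is Mills' ratio, whose $j$th derivative is $O(u^{-j-1})$. This proves (16).

Set $g=\eta g^0+(1-\eta)g^1$. This function is admissible, and

$$
\Psi:=\Psi[g;a]=\eta\Psi^0+(1-\eta)\Psi^1-a_1g-(a_2-1)g_u .
$$

Let $\partial$ stand for either $\partial/\partial\alpha$ or $-\partial/\partial u$. By (16) and the bound $|g^0|+|g_u^0|\le C/(1+|u|)$,

$$
\partial\Psi\ge\eta\,\partial\Psi^0+(\partial\eta)(\Psi^0-\Psi^1)+a_2(1-\eta)\,\partial\Psi^1-C\varepsilon\,\partial H .
$$

The second term occurs only for the derivative in $\alpha$. For $\alpha\le1/2$, it is negative only if $\Psi^1<1$, which forces $\Phi(u)\ge\alpha/2$. By (15), it is then at least $-\eta\Psi^0_\alpha/2$. The case $\alpha\ge1/2$ is symmetric. Therefore

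$$
\partial\Psi\ge(\gamma c_1/2-C\varepsilon)\,\partial H+a_2(1-\eta)\,\partial\Psi^1. \tag{17}
$$

On $\mathcal I\times\mathbb R$ we have $0\le\partial\Psi^1\le C\delta^{-1}\partial H$. Since $a_2\ge1-\varepsilon$, (17) gives statements 1 and 2. Statement 3 follows from $|\Psi-\Psi^1|\le\gamma+C\varepsilon$ for $\gamma\le\alpha\le1-\gamma$. □

### Step 4: Construction and calibration

We may assume that both unbiased estimators use $b$ observations and satisfy (4) with the same constants. Let $k=b\lceil\sqrt n\,\rceil$. Let $D_1$ be the first $k$ observations, $D_0$ the next $k$, and $D_-$ all observations except $D_1$.

For $j=0,1$, let $a^{(j)}\in\mathbb R^2$ be the average of the estimates of $(m,v)$ over the $\lceil\sqrt n\,\rceil$ disjoint blocks of $D_j$. Put

$$
\rho_0=\rho(\hat\theta(D_0)),\qquad(m_-,v_-)=\pi(\hat\theta(D_-)),\qquad r=n^{-1/8},\qquad R=n\rho_0^{2N}.
$$

For large $n$, choose $\gamma_n\to0$ so slowly that $C_{\gamma_n}\le\log n$. Let $g_n$ be given by Lemma 1 with $\gamma=\gamma_n$ and $\delta=1/n$. Define the event

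$$
\mathcal E=\Big\{\max(\rho_0,|m_-|,v_-,1/v_-)\le\log n,\quad|(m_-,v_-)-a^{(0)}|\le r\Big\}.
$$

Let $\hat g=g_n^{m_-,\sqrt{v_-}}$ on $\mathcal E$ and $\hat g=J^{0,R}$ otherwise. Finally, put

$$
\hat\Psi=\Psi[\hat g;a^{(1)}],\qquad \phi(\alpha,y)=E\big(\hat\Psi(\alpha,y)\mid\hat\theta\big).
$$

For fixed $n$, the function $|\hat\Psi|$ is bounded by a constant multiple of $1+|a^{(1)}|$. By (9) and dominated convergence, $\phi$ is well defined, is continuous and satisfies (11).

The function $\hat g$ depends only on $D_-$. The vector $a^{(1)}$ is independent of $(D_-,Y^*)$ and has mean $(m,v)$ in the model. Since (10) is affine in $a$, equation (12) gives

$$
E\phi(\alpha,Y^*)=E\hat\Psi(\alpha,Y^*)=E\,\Psi[\hat g;(m,v)](\alpha,Y^*)=\alpha. \tag{18}
$$

### Step 5: Monotonicity for every value of $\hat\theta$

Put $h=|a^{(1)}-a^{(0)}|$ and

$$
\Upsilon=10R^2|a^{(1)}|\,1\{|a^{(1)}|>R/10\}+2n^2h\,1\{h>r,\ \rho_0\le\log n\}.
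$$

For large $n$, we claim that

$$
\operatorname{mar}\hat\Psi\ge R^{-3}/2-\Upsilon. \tag{19}
$$

Outside $\mathcal E$, this follows from (14). On $\mathcal E$, apply Lemma 1 through (13), with $\varepsilon\le(r+h)\log n$ and $\Gamma\le(1+\log n)^3$. If $h\le r$, the margin is at least $\Gamma^{-3}/\log n\ge R^{-3}/2$. If $h>r$, it is at least $-2n\Gamma^3h\log^2n\ge-n^2h$. Both cases give (19).

The right side of (19) depends only on $D_0$ and $D_1$, so (9) applies to it. Fix any $t$ and write $\rho=\rho(t)$. All constants below are independent of $t$ and $n$. By Jensen's inequality, (8) and (9),

$$
E(R^{-3}\mid\hat\theta=t)\ge1/E(R^3\mid\hat\theta=t)\ge cn^{-3}\rho^{-6N}. \tag{20}
$$

Under $P_t$, the samples $D_0$ and $D_1$ are independent. By (4) and (8),

$$
E_t\big[R^2|a^{(1)}|\,1\{|a^{(1)}|>R/10\}\big]\le10^{99}\,E_tR^{-97}\,E_t|a^{(1)}|^{100}\le Cn^{-97}\rho^{-94N}.
$$

The difference $a^{(1)}-a^{(0)}$ is an average of $\lceil\sqrt n\,\rceil$ independent centred vectors. The Marcinkiewicz–Zygmund inequality therefore gives $(E_th^{100})^{1/100}\le Cn^{-1/4}\rho^N$. Also, (8) gives $P_t(\rho_0\le\log n)\le C((\log n)/\rho)^{112N}$. By the Cauchy–Schwarz inequality,

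$$
\begin{aligned}
E_t\big[h\,1\{h>r,\ \rho_0\le\log n\}\big]
&\le r^{-49}(E_th^{100})^{1/2}P_t(\rho_0\le\log n)^{1/2}\\
&\le Cn^{-51/8}(\log n)^{56N}\rho^{-6N}.
\end{aligned}
$$

Together these bounds give

$$
E_t\Upsilon\le Cn^{-4}\rho^{-6N}. \tag{21}
$$

By (9), (20) and (21), there is an $n_0$ such that

$$
\lambda(t):=E(R^{-3}/2-\Upsilon\mid\hat\theta=t)>0\qquad\text{for all }t\text{ and all }n\ge n_0 .
$$

By (19), the function $\hat\Psi-(R^{-3}/2-\Upsilon)H$ is nondecreasing in $\alpha$ and nonincreasing in $y$. So is its conditional expectation $\phi-\lambda(\hat\theta)H$. Thus $\phi$ is strictly increasing in $\alpha$, and strictly decreasing in $y$ for $0<\alpha<1$.

Define $F_n(y)$ by $\phi(F_n(y),y)=\xi$. By (11), $F_n$ is a strictly increasing map from $\mathbb R$ onto $(0,1)$, and hence a continuous distribution function. We have $F_n(y)\le\alpha$ exactly when $\xi\le\phi(\alpha,y)$. Equation (18) now gives $\Pr(F_n(Y^*)\le\alpha)=\alpha$.

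### Step 6: Derivation of equation (5)

Fix $\alpha$ and a parameter value as in the theorem. The empirical moment matrices satisfy

$$
M_{\hat\theta(D_-)}-M_{\hat\theta}=\frac kn\big(M_{\hat\theta(D_-)}-M_{\hat\theta(D_1)}\big)=O_p(n^{-3/4}).
$$

Hence $(m_-,v_-)=\pi(\hat\theta)+O_p(n^{-3/4})$. Both $a^{(j)}$ equal $(m,v)+O_p(n^{-1/4})$, so the event $\mathcal E\cap\{h\le r\}$ has probability tending to one.

Let $y_\pm=\pi_1(\hat\theta)+\Phi^{-1}(\alpha)\sqrt{\pi_2(\hat\theta)}\pm n^{-2/3}$. Statement 3 of Lemma 1 gives $\hat\Psi(\alpha,y_+)\to0$ and $\hat\Psi(\alpha,y_-)\to1$ in probability.

By (11) and (19), we have $-\Upsilon\le\hat\Psi\le1+\Upsilon$, and $E_\theta\Upsilon\to0$ by (21). Both limits therefore hold in $L^1$. Since $y_\pm$ are functions of $\hat\theta$, the same limits hold for $\phi$. It follows that

$$
\Pr\big(y_-<F_n^{-1}(\alpha)<y_+\big)=E\big[\phi(\alpha,y_-)-\phi(\alpha,y_+)\big]\to1 .
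$$

This proves Theorem 1. □

### Step 7: Proof of Corollary 1

Let $U$ be a set of indices. For $b>p+2$ observations, the statistics $\hat\mu$, $b\hat\Sigma/(b-1)$ and $(b-|U|-2)b^{-1}(\hat\Sigma_{UU})^{-1}$ are unbiased for $\mu$, $\Sigma$ and $(\Sigma_{UU})^{-1}$. Their entries are bounded by $2\rho(\hat\theta)$, so they are tempered for large $b$ by (8).

Parameters with tempered unbiased estimators are closed under linear combinations. They are also closed under products, by estimating the factors on disjoint blocks. Equation (3) gives the first assertion.

Without bidirected edges, each row of $A$ consists of the coefficients of a regression on the parents. This gives the second assertion. □

## Appendix B: Proof of Theorem 2

### Step 1: Two operations on complex parameter values

*Restriction.* Let $U$ be ancestral. Keep the $U$-blocks of $A$ and $\Omega$, and make every other vertex isolated with variance one. This replaces $\Sigma$ by $\Sigma_{UU}\oplus I\in\mathcal H$ and preserves the total effects within $U$.

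*Rescaling.* Suppose that all coefficients of edges leaving $V_j$ are zero. For $\zeta\in\mathbb C$ and $s\ge0$, multiply row $j$ of $A$, and the off-diagonal entries in row and column $j$ of $\Omega$, by $\zeta$. Replace $\Omega_{jj}$ by $\zeta^2\Omega_{jj}+s$. This multiplies $\sigma_{ij}$ by $\zeta$ for $i\ne j$, and replaces $\sigma_{jj}$ by $\zeta^2\sigma_{jj}+s$.

For $\zeta=1$, the result always lies in $\Theta_{\mathbb C}$. If $\Sigma$ ranges over a compact subset of $\mathcal H$, one sufficiently large $s$ keeps the result in a compact subset of $\mathcal H$ for all $|\zeta|\le1$. This follows by taking a Schur complement in the real part.

Consequently, $\Theta_{\mathbb C}$ is connected. Starting with the last vertex, increase $s$ and then move $\zeta$ from one to zero. This isolates the vertex and gives it a positive real variance. Repeating in reverse order joins any point to the convex set where $A=0$ and $\Omega$ is a positive diagonal matrix.

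We also need complex normal densities. For fixed real $\mu$, the density $f_{\mu,\Sigma}$ of the sample extends holomorphically to $\Sigma\in\mathcal H$. On each compact subset of $\mathcal H$, the matrix $\operatorname{Re}\Sigma^{-1}$ is uniformly positive definite. Hence, for some $C$ and $s_0$,

$$
|f_{\mu,\Sigma}|\le Cf_{\mu,s_0I} \tag{22}
$$

on that subset. The distribution $\mathcal N(\mu,s_0I)$ belongs to every model (2).

Since $\tau_{yx}$ is not pole-free, there is a sequence in $\Theta_{\mathbb C}$ along which $\Sigma$ stays in a compact subset of $\mathcal H$ and $|\tau_{yx}|\to\infty$. Along it $\operatorname{Re}\sigma_{xx}$ is bounded away from zero. Writing $v=\sigma_{yy|x}$, we obtain $|v|\to\infty$ from (3).

### Step 2: Non-existence of an unbiased estimator

Suppose that $\hat v$ is unbiased. After averaging over $\xi$, we may assume that it depends only on the data. By (22), the integral $\int\hat vf_{\mu,\Sigma}$ is holomorphic on $\mathcal H$. It equals $v$ at the real points of $\Theta_{\mathbb C}$, and hence on all of this connected set by the identity theorem. Thus $v$ is bounded when $\Sigma$ stays in a compact subset of $\mathcal H$. This contradicts Step 1.

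### Step 3: Non-existence of an exact set of finite length

Let $\mathcal C$ be a prediction set whose length $|\mathcal C|$ is finite almost surely. Writing $D$ for the data, its coverage is

$$
\iint\Pr(y\in\mathcal C\mid D)\,f_{\mu,\Sigma}(D)\,\frac{e^{-(y-m)^2/(2v)}}{\sqrt{2\pi v}}\,dy\,dD. \tag{23}
$$

This integral is holomorphic in $(\mu,\Sigma,m,v)$ wherever $\Sigma\in\mathcal H$ and $\operatorname{Re}v>0$. In particular, the coverage is real analytic on the convex set of real parameters $(\mu,A,\Omega)$. If it equals $1-\alpha$ on a non-empty open set, it does so everywhere. Suppose that this is the case.

Let $U$ consist of $Y$ and its ancestors. It contains $X$, since otherwise $\tau_{yx}\equiv0$. Delete every edge with an endpoint outside $U$. Exactness passes to this submodel, and restriction carries the sequence of Step 1 into it. We may therefore assume that $Y$ has no children. Fix $\mu$ with $\mu_x=x$ and $\mu_y=0$, so that $m=0$.

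Rescaling $Y$ replaces $v$ by $\zeta^2v+s$. It follows that

$$
\mathcal U=\{(A,\Omega)\in\Theta_{\mathbb C}:\operatorname{Re}v>0\}
$$

is connected. Indeed, join two of its points by a path in $\Theta_{\mathbb C}$. Adding a large $s$ to $\Omega_{yy}$ moves the whole path into $\mathcal U$, and the endpoints remain in $\mathcal U$ while $s$ increases. By the identity theorem, (23) equals $1-\alpha$ throughout $\mathcal U$.

At each point of the sequence of Step 1, rescale $Y$ with one fixed large $s$, and with $|\zeta|=1$ chosen so that $\zeta^2v=|v|$. Along the new sequence, $\Sigma$ stays in a compact subset of $\mathcal H$, while $v$ is real and tends to $+\infty$. By (22) and dominated convergence,

$$
1-\alpha\le C\,E_{(\mu,s_0I)}\min\Big\{1,\frac{|\mathcal C|}{\sqrt{2\pi v}}\Big\}\longrightarrow0 .
$$

This contradiction proves Theorem 2. □

## Appendix C: Proof of Theorem 3

Clearly (d) implies (a). By Theorem 2, each of (a) and (b) implies (c). We show that (c) gives a tempered unbiased estimator of $\tau_{yx}$ in the first setting, and of every entry of $A$ in the second. Step 7 of Appendix A and Theorem 1 then give (b), (d) and the assertion about linear plans.

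Call a parameter $\psi$ *regular at* $\Sigma_0\in\mathcal H$ if $Q(\Sigma)\psi=P(\Sigma)$ throughout the model for some complex polynomials $P$ and $Q$ with $Q(\Sigma_0)\ne0$.

### Step 1: From regularity to a tempered estimator

**Lemma 2.** *A real parameter that is regular at every point of $\mathcal H$ has a tempered unbiased estimator.*

*Proof.* We use two published results.

- A continuous semialgebraic function on a closed semialgebraic set is bounded in absolute value by $C(1+\|z\|^2)^N$ for some $C$ and $N$ (Bochnak et al., 1998, Proposition 2.6.2).
- Let $Q=(Q_1,\dots,Q_l)$ be holomorphic and $\omega$ plurisubharmonic on a pseudoconvex domain in $\mathbb C^d$, and put $q=\min(d,l-1)$. If $\int\|Q\|^{-4q-2}e^{-\omega}<\infty$, there are holomorphic functions $h_j$ with $\sum h_jQ_j=1$ and $\int\|h\|^2\|Q\|^{-4q}e^{-\omega}<\infty$ (Skoda, 1972, Théorème 1).

By Hilbert's basis theorem, there are finitely many relations $Q_j\psi=P_j$ whose denominators $Q_j$ have no common zero in $\mathcal H$. Multiplying by a power of $\det K$, write them as polynomial relations in $K=\Sigma^{-1}\in\mathcal H$. With Frobenius norms, put

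$$
\varrho(K)=1+\|K\|+\|(\operatorname{Re}K)^{-1}\| .
$$

The first result, applied on the closed set $\{(K,(\operatorname{Re}K)^{-1}):K\in\mathcal H\}$, bounds $1/\|Q\|$ by a multiple of a power of $\varrho$. The second result therefore applies on the convex domain $\mathcal H$ with

$$
\omega=-N_1\log\det\operatorname{Re}K+N_2\log(1+\|K\|^2),
$$

where first $N_1$ and then $N_2$ is chosen large. It gives $\int\|h\|^2\varrho^{-N_3}<\infty$ for some $N_3$.

The mean value inequality on balls of radius $c/\varrho(K)$ now bounds $\|h\|$ by a multiple of a power of $\varrho$. Thus $f=\sum h_jP_j$ is holomorphic on $\mathcal H$ and satisfies $|f|\le C\varrho^N$ for some $N$. In the model, $f(\Sigma^{-1})=\psi$.

Let $\nu$ be a large even integer. For real symmetric $S$ and real $K\succ0$, define

$$
\ell(S)=c_p\int f(K+\mathrm iT)\det(K+\mathrm iT)^{-\nu/2}\,e^{\operatorname{tr}((K+\mathrm iT)S)/2}\,dT,
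$$

where $T$ ranges over real symmetric matrices and $c_p$ is the constant of Fourier inversion. Substitute $T=K^{1/2}\tilde TK^{1/2}$ and use $|\det(I+\mathrm i\tilde T)|^2\ge1+\|\tilde T\|^2$. This shows that the integral converges absolutely and that

$$
|\ell(S)|\le C_\nu\,\varrho(K)^N(\det K)^{(p+1-\nu)/2}e^{\operatorname{tr}(KS)/2}.
$$

By Cauchy's theorem, $\ell$ does not depend on $K$. If $z'Sz<0$ for some $z$, take $K=I+szz'$ and let $s\to\infty$ to obtain $\ell(S)=0$. If $S\succ0$, take $K=S^{-1}$ to obtain

$$
|\ell(S)|\le C_\nu(\operatorname{tr}S+\operatorname{tr}S^{-1})^N(\det S)^{(\nu-p-1)/2}. \tag{24}
$$

Fourier inversion now gives

$$
\int_{S\succ0}\ell(S)e^{-\operatorname{tr}(KS)/2}\,dS=f(K)(\det K)^{-\nu/2}.
$$

For $\nu+1$ observations, $S=(\nu+1)\hat\Sigma$ has the Wishart density

$$
c'_\nu(\det K)^{\nu/2}(\det S)^{(\nu-p-1)/2}e^{-\operatorname{tr}(KS)/2}.
$$

Hence $\hat\psi=\operatorname{Re}\ell(S)/\{c'_\nu(\det S)^{(\nu-p-1)/2}\}$ is unbiased for $\psi$. By (24), $|\hat\psi|\le C_\nu\rho(\hat\theta)^N$, with $N$ independent of $\nu$. It is therefore tempered for large $\nu$ by (8). □

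### Step 2: A just-identified effect

The identity $Q(\Sigma)\tau_{yx}=P(\Sigma)$ is polynomial in $(A,\Omega)$, so it also holds at complex points. No non-zero polynomial in $\Sigma$ vanishes on the model. We may therefore cancel common factors and take $P$ and $Q$ coprime.

Suppose that $Q$ has a zero in $\mathcal H$. The common zeros of $P$ and $Q$ have codimension at least two, so some $\Sigma_0\in\mathcal H$ satisfies $Q(\Sigma_0)=0\ne P(\Sigma_0)$.

The image of the complex parametrization is constructible and Zariski dense. It is thus dense in the Euclidean topology. Along image points tending to $\Sigma_0$, we have $|\tau_{yx}|\to\infty$, contrary to (c).

Hence $Q$ has no zero in $\mathcal H$, and Lemma 2 applies. This proves the first statement.

### Step 3: All effects in an arbitrary diagram

Assume (c) for all pairs. Let $B=(I-A)\Sigma$, and let $I_j$ be the set of $i<j$ with no edge $V_i\leftrightarrow V_j$. Since $\Omega=B(I-A)'$, the zeros required of $\Omega$ are the equations

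$$
B_{I_j,\mathrm{pa}(j)}\,A_{j,\mathrm{pa}(j)}'=B_{I_j,j},\qquad j=1,\dots,p. \tag{25}
$$

The coefficient matrix in (25) involves only the leading $(j-1)\times(j-1)$ blocks of $A$ and $\Sigma$. We claim that it has full column rank at every point of $\Theta_{\mathbb C}$.

Suppose instead that it has a kernel vector $z\ne0$ at some point. Restrict to the first $j$ vertices. Keep $\Sigma$ fixed, add $tz'$ to $A_{j,\mathrm{pa}(j)}$, and recompute $\Omega$. By (25), the result lies in $\Theta_{\mathbb C}$ for every $t$. If $V_l$ is the last parent with $z_l\ne0$, the total effect of $V_l$ on $V_j$ changes by $tz_l$. This contradicts (c) and proves the claim.

Now fix $\Sigma_0\in\mathcal H$. If some polynomial vanishes on the model but not at $\Sigma_0$, then every parameter is regular at $\Sigma_0$, with $P=0$. Otherwise, each regular parameter has a well-defined value $P(\Sigma_0)/Q(\Sigma_0)$, and these values respect sums and products.

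In the latter case, assume inductively that the first $j-1$ rows of $A$ are regular at $\Sigma_0$. Their values, together with $\Sigma_0$, satisfy the first $j-1$ systems (25). They therefore define a point of $\Theta_{\mathbb C}$ once the remaining vertices are isolated.

If $V_j$ has no parents, row $j$ is zero. Otherwise, the claim shows that some maximal minor of $B_{I_j,\mathrm{pa}(j)}$ has a non-zero value at $\Sigma_0$. Cramer's rule applied to (25) then shows that row $j$ is regular there.

Every entry of $A$ is thus regular at every point of $\mathcal H$, and Lemma 2 completes the proof. □
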